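# A DIRECT PROOF OF THE CONVERGENCE THEOREM FOR INEXACT NEWTON METHODS UNDER HÖLDER STRONG METRIC SUBREGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Ouyang and Li on the generalized equation $0\in f(x)+F(x)$ in Banach spaces. Suppose that, at a solution, $f+F$ is Hölder strongly metrically subregular of order $p$ and $Df$ is calm of order $q$, with $p(1+q)\ge1$. Under uniform bounds on the inexactness and a smallness condition on the constants, every inexact Newton sequence that stays near the solution converges to it with order $p(1+q)$. The proof is one residual estimate. It uses no auxiliary lemma and recovers the same rate constant. The argument also proves the companion theorem on quasi-Newton methods. An example shows that the threshold in the smallness condition is optimal when $q>0$ and $p(1+q)=1$.

*2020 Mathematics Subject Classification.* Primary: 49J53, 49M15; Secondary: 65J15.

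*Key words and phrases.* Generalized equation, inexact Newton method, quasi-Newton method, Hölder strong metric subregularity, order of convergence.

## 1. Introduction

Let $X$ and $Y$ be Banach spaces, $f:X\to Y$ a function and $F:X\rightrightarrows Y$ a multifunction. This note concerns Newton iterations for the inclusion
$$0\in f(x)+F(x),\tag{1}$$
which covers nonlinear equations, variational inequalities and optimality systems. Extending the method of Dembo, Eisenstat and Steihaug [3] for equations, Dontchev and Rockafellar [5] studied the scheme
$$\big(f(x_k)+Df(x_k)(x_{k+1}-x_k)+F(x_{k+1})\big)\cap R_k(x_k,x_{k+1})\ne\emptyset,\qquad k=0,1,\dots,\tag{2}$$
where $R_k:X\times X\rightrightarrows Y$ describes the errors allowed at step $k$. Their results include convergence rates under strong metric subregularity of $f+F$.

Cibulka, Dontchev and Kruger [2, Theorem 6.2] treated the exact method under strong subregularity of order $p\ge1$, with a Hölder condition of order $q\in(0,1]$ on $Df$. Ouyang and Li [10, Theorem 3.2] obtained the order $p(1+q)$ for (2), with an explicit constant, in the whole range $q\ge0$, $p(1+q)\ge1$. They assume bounds on $R_k$ and a smallness condition, and consider sequences that stay near the solution. More recently, Lee and Wright [8] analyzed a different, damped scheme under Hölder error bounds, for maximal monotone $F$ in Hilbert space.

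The original proof is the only one we know of the full Ouyang–Li theorem. It has four stages:

1. A perturbation theorem [10, Theorem 2.6], taken from [2], transfers subregularity to the linearization at the solution.
2. A parametric lemma [10, Lemma 2.10] gives an estimate for the linearizations at all nearby points.
3. That estimate is turned into an implicit recursion for the errors.
4. A lemma on real sequences [10, Lemma 3.1] resolves the recursion.

We instead apply the subregularity inequality once, to $f+F$ itself at the new iterate. This idea is standard in the Lipschitz theory. It goes back at least to Bonnans [1] and is developed by Izmailov and Solodov [7]; see also [2, Section 6]. The usual remainder bound $O(\|x_{k+1}-x_k\|^{1+q})$ is not available here, because $Df$ is only calm at one point and $q$ may exceed $1$.

Two elementary observations replace that bound. First, the affine part of $f$ can be moved into $F$, after which every term of the residual is small on its own. Second, if these terms are measured against the larger of two consecutive errors, the resulting inequality itself shows that the larger error is the earlier one. No stability theory is needed, and the constant of [10] comes out exactly.

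Section 2 fixes the definitions. Section 3 gives the proof, examines the hypotheses, and treats the quasi-Newton method.

## 2. Hölder strong metric subregularity

We write $B(x,\delta)$ for an open ball, $B_Y$ for the closed unit ball of $Y$, and $\mathbb N=\{0,1,\dots\}$. For $C\subset Y$, put
$$d(0,C)=\inf_{y\in C}\|y\|,\qquad d^+(0,C)=\sup_{y\in C}\|y\|,$$
with $d(0,\emptyset)=+\infty$ and $d^+(0,\emptyset)=0$. A multifunction is *closed* if its graph is closed.

**Definition 2.1.** Let $p>0$, $G:X\rightrightarrows Y$ and $0\in G(\bar x)$. The mapping $G$ is *Hölder strongly metrically subregular of order $p$ at $(\bar x,0)$* if, for some $\kappa,\delta>0$,
$$\|x-\bar x\|\le\kappa\, d(0,G(x))^p\qquad\forall x\in B(\bar x,\delta).\tag{3}$$
The infimum of such $\kappa$ is denoted by $\operatorname{subreg}^p(G;(\bar x,0))$.

**Definition 2.2.** Let $q\ge0$ and let $f$ be Fréchet differentiable near $\bar x$. The derivative $Df$ is *calm of order $q$ at $\bar x$* if, for some $\mu,\delta>0$,
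$$\|Df(x)-Df(\bar x)\|\le\mu\|x-\bar x\|^q\qquad\forall x\in B(\bar x,\delta).\tag{4}$$
The infimum of such $\mu$ is denoted by $\operatorname{clm}^q(Df;\bar x)$.

We use nothing about these properties beyond their definitions.

## 3. Convergence of the inexact Newton method

The following is [10, Theorem 3.2]. Remark 3.2 explains two points in the reading of its statement.

**Theorem 3.1.** *Let $q\ge0$ and $p\ge1/(1+q)$. Let $\bar x$ solve (1), with $f$ continuously differentiable near $\bar x$. Assume that $f+F$ is Hölder strongly metrically subregular of order $p$ at $(\bar x,0)$ and that $Df$ is calm of order $q$ at $\bar x$. Fix*
$$\kappa>\operatorname{subreg}^p(f+F;(\bar x,0)),\qquad \mu>\operatorname{clm}^q(Df;\bar x).$$
*Suppose that $d^+(0,R_k(u,x))\to0$ as $(u,x)\to(\bar x,\bar x)$, uniformly in $k$. Suppose also that there are $a,b,r,\lambda,\gamma>0$ such that, for all $k\in\mathbb N$,*
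$$R_k(u,x)\cap B(0,b)\subset R_k(u,\bar x)+\lambda\|x-\bar x\|^{1/p}B_Y\qquad\forall u,x\in B(\bar x,a),\tag{5}$$
$$d^+(0,R_k(u,\bar x))\le\gamma\|u-\bar x\|^{1+q}\qquad\forall u\in B(\bar x,r),\tag{6}$$
*and*
$$\kappa^{1/p}\big((1+q)(\gamma+\lambda)+(4+2q)\mu\big)<1+q.\tag{7}$$
*Then $\bar x$ has a neighborhood $U$ such that every sequence $\{x_k\}\subset U$ satisfying (2) converges to $\bar x$, and*
$$\|x_{k+1}-\bar x\|\le\left(\frac{\gamma(1+q)+\mu(3+2q)}{(\kappa^{-1/p}-\lambda)(1+q)-\mu}\right)^{p}\|x_k-\bar x\|^{p(1+q)}\qquad\forall k\in\mathbb N.\tag{8}$$

**Proof.** Put $\nu=\mu/(1+q)$. The fraction in (8) equals
$$\theta:=\frac{\gamma+\nu+2\mu}{\kappa^{-1/p}-\lambda-\nu},$$
and (7) says that its denominator exceeds its numerator. Thus $0<\theta<1$.

Translate so that $\bar x=0$. Subtracting the affine function $x\mapsto f(0)+Df(0)x$ from $f$ and adding it to $F$ changes neither the hypotheses nor the iteration (2). We may therefore assume that $f(0)=0$ and $Df(0)=0$.

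Take $U=B(0,\delta)$, with $0<\delta\le\min\{1,a,r\}$ so small that $f$ is $C^1$ on $U$ and, for all $u,x\in U$ and $k\in\mathbb N$,
$$\|x\|\le\kappa\,d(0,(f+F)(x))^p,\qquad \|Df(x)\|\le\mu\|x\|^q,\qquad R_k(u,x)\subset B(0,b).$$
Integrating the middle bound along $[0,x]$ gives $\|f(x)\|\le\nu\|x\|^{1+q}\le\nu\|x\|^{1/p}$ on $U$.

Let $u=x_k$ and $x=x_{k+1}$ lie in $U$, and put $m=\max\{\|u\|,\|x\|\}$. Take $y$ in the intersection (2). Then $\|y\|\le\lambda\|x\|^{1/p}+\gamma m^{1+q}$ by (5) and (6), and
$$y+f(x)-f(u)-Df(u)(x-u)\in(f+F)(x).$$
Subregularity and $\|x-u\|\le2m$ now give
$$\begin{aligned}
\kappa^{-1/p}\|x\|^{1/p}&\le\|y\|+\|f(x)\|+\|f(u)\|+\|Df(u)\|\,\|x-u\|\\
&\le(\lambda+\nu)\|x\|^{1/p}+(\gamma+\nu+2\mu)\,m^{1+q}.
\end{aligned}\tag{9}$$
Rearranging, and using $m<1$ and $p(1+q)\ge1$, we obtain
$$\|x\|\le\theta^p m^{p(1+q)}\le\theta^p m.\tag{10}$$
Since $\theta^p<1$, this excludes $\|x\|>\|u\|$. Hence $m=\|u\|$, and (10) gives both (8) and $\|x_k\|\le\theta^{pk}\|x_0\|\to0$. $\square$

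As in [10], the theorem does not assert that a Newton sequence exists. The remarks and the example below concern its hypotheses and are not needed for the proof.

**Remark 3.2.** In two places we have followed what the proof in [10] uses, since a literal reading of the statement there would be false. In both examples $X=Y=\mathbb R$, $\bar x=0$ and $f=0$.

(i) The copy of [10] available to us displays $\kappa^p$ in (7) and $\kappa^{-1}$ in (8). It also omits the factor $p$ from the last exponent in (8), although the order it announces is $p(1+q)$.

To see that the powers of $\kappa$ are misprints, take $p=1/2$, $q=1$, $F(x)=\{x^2/9\}$, $R_k(u,x)=\{\gamma u^2\}$, $\kappa=4$ and $\lambda=\mu=10^{-3}$. The recursion $x_{k+1}=3\sqrt\gamma\,x_k$ satisfies (2). For $\gamma=1/9$ the condition with $\kappa^p$ holds, yet the sequence is constant. For $\gamma=1/36$ condition (7) holds and the error ratio is $1/2$, whereas the constant with $\kappa^{-1}$ is below $0.35$.

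(ii) The limit $d^+(0,R_k(u,x))\to0$ is stated in [10] for each $k$, but it is used there with one neighborhood for all $k$. Pointwise convergence alone would not suffice.

Take $p=1$, $q=0$ and $F(x)=\{x,1\}$. Let $R_k(u,x)=\{0\}$ if $|x|<1/(k+1)$, and $R_k(u,x)=\{0,1\}$ otherwise. The limit holds for each $k$, and the other hypotheses hold with $b=1$, $\kappa=2$ and $\gamma=\lambda=\mu=10^{-2}$. However, for every $N$, the sequence equal to $0$ for $k\le N$ and to $1/(N+1)$ afterwards satisfies (2).

**Remark 3.3.** If $p(1+q)>1$, condition (7) can be weakened to $\kappa^{1/p}\lambda<1$, provided the constant in (8) is replaced by
$$C=\left(\frac{\gamma+2\nu+2\mu}{\kappa^{-1/p}-\lambda}\right)^p.$$
Indeed, using $\|f(x)\|\le\nu m^{1+q}$ in the first line of (9) gives $\|x\|\le Cm^{p(1+q)}$. If $\delta$ also satisfies $C\delta^{p(1+q)-1}\le1/2$, the right side is at most $m/2$, and the proof ends as before.

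When $q>0$ and $p(1+q)=1$, the threshold obtained from the termwise estimate (9) cannot be improved. We show this with a cycle of length two, a device familiar from the study of optimal convergence radii (see, e.g., [6]).

**Example 3.4.** Let $q>0$ and $p=1/(1+q)$. Let $\kappa,\mu,\gamma,\lambda>0$ satisfy the strict reverse of (7), that is,
$$\kappa^{-1/p}<\gamma+\lambda+2\mu+\frac{2\mu}{1+q}.$$
For $t\ne0$ put $\varphi_n(t)=2\cos^{2n}(\pi\log_2|t|)-1$. Then $|\varphi_n|\le1$, $\varphi_n(1)=1$ and $\varphi_n(2t)=\varphi_n(t)$. By dominated convergence,
$$I_n:=\int_0^1t^q\varphi_n(t)\,dt\longrightarrow-\frac1{1+q}.$$
We can thus fix $n$ and $\mu'\in(0,\mu)$ such that $K:=\gamma+\lambda+2\mu'(1-I_n)>\kappa^{-1/p}$. On $X=Y=\mathbb R$, with $\bar x=0$, define
$$f(x)=\mu'\int_0^x|t|^q\varphi_n(t)\,dt,\qquad F(x)=\{-f(x)-Kx|x|^q\},$$
$$R_k(u,x)=\{\gamma u|u|^q-\lambda x|x|^q\}.$$
The function $f$ is odd, and it is $C^1$ because $q>0$. Moreover,
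$$\operatorname{clm}^q(Df;0)=\mu'<\mu,\qquad \operatorname{subreg}^p(f+F;(0,0))=K^{-p}<\kappa.$$
The conditions on $R_k$ are immediate, so every hypothesis of Theorem 3.1 except (7) holds.

For $s=2^{-j}$, $j\in\mathbb N$, we have $f(s)=\mu'I_ns^{1+q}$ and $f'(s)=\mu's^q$. Therefore
$$f(s)+f'(s)(-2s)+F(-s)=\{(2\mu'I_n-2\mu'+K)s^{1+q}\}=\{(\gamma+\lambda)s^{1+q}\}=R_k(s,-s).$$
Thus (2) allows the step from $s$ to $-s$ and, by symmetry, the step back. Every neighborhood of $0$ contains one of the nonconvergent Newton sequences $x_k=(-1)^k2^{-j}$.

We turn to the inexact quasi-Newton scheme
$$\big(f(x_k)+B_k(x_{k+1}-x_k)+F(x_{k+1})\big)\cap R_k(x_k)\ne\emptyset,\qquad k=0,1,\dots,\tag{11}$$
with bounded linear operators $B_k:X\to Y$ and multifunctions $R_k:X\rightrightarrows Y$. The next result is [10, Theorem 3.4], which builds on the Dennis–Moré type theorems in [4, 9]. The statement in [10] compares $B_k$ with $Df(x_k)$, while the proof there compares it with $Df(\bar x)$. We cover both choices.

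**Theorem 3.5.** *Let $q\ge0$ and $p\ge1/(1+q)$. Let $F$ be closed, and let $f$ be continuously differentiable near $\bar x$ with $\operatorname{clm}^q(Df;\bar x)=0$. Assume that*
$$\sup_{k\in\mathbb N}d^+(0,R_k(x))=o(\|x-\bar x\|^{1+q})\qquad\text{as }x\to\bar x,\ x\ne\bar x.$$
*Let $\{x_k\}$ satisfy (11), with $x_k\to\bar x$ and $x_k\ne\bar x$ for all $k$. Suppose that*
$$\|E_k(x_{k+1}-x_k)\|=o(\|x_{k+1}-x_k\|^{1+q}),$$
*where $E_k=B_k-Df(x_k)$ or $E_k=B_k-Df(\bar x)$. Then $\bar x$ solves (1). If $f+F$ is also Hölder strongly metrically subregular of order $p$ at $(\bar x,0)$, then*
$$\|x_{k+1}-\bar x\|=o(\|x_k-\bar x\|^{p(1+q)}).\tag{12}$$

**Proof.** Normalize as in Theorem 3.1, and also subtract the original $Df(\bar x)$ from each $B_k$. This preserves (11), the operators $E_k$ and the closedness of $F$. Now $\bar x=0$, $f(0)=0$, $\|Df(x)\|=o(\|x\|^q)$ and, by integration, $\|f(x)\|=o(\|x\|^{1+q})$. Also, $B_k$ equals $E_k+Df(x_k)$ or $E_k$.

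Put $m_k=\max\{\|x_k\|,\|x_{k+1}\|\}$, so that $m_k\to0$. For $y_k$ in the intersection (11), we have
$$w_k:=y_k+f(x_{k+1})-f(x_k)-B_k(x_{k+1}-x_k)\in(f+F)(x_{k+1}),$$
and each of the four terms has norm $o(m_k^{1+q})$. In particular, the points $w_k-f(x_{k+1})\in F(x_{k+1})$ tend to $0$. Since $F$ is closed, $0\in F(0)=f(0)+F(0)$.

Under subregularity, for some $\kappa>0$ and all large $k$,
$$\|x_{k+1}\|\le\kappa\|w_k\|^p=o(m_k^{p(1+q)}).$$
The right side is $o(m_k)$, so $m_k=\|x_k\|$ for all large $k$. This proves (12). $\square$
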